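# The Regret Exponent of Stochastic Multiplicative Weights in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents in a repeated zero-sum game who run the multiplicative weights update (MWU) with fixed learning rates, sample their strategies, and update on realized payoff vectors. Simulations of Bailey, Nagarajan and Piliouras suggest regret of order $\sqrt T$. We construct a single two-agent game in which, for all learning rates and with positive probability, the regret exceeds $T^{2/3}/(\log T)^6$ at every large time $T$. The game makes MWU execute a counter program forever in spite of its sampling noise. The exponent is optimal: in every network zero-sum game the expected regret is $O(T^{2/3}(\log T)^{1/3})$.

## 1 Introduction

The classical regret bound for MWU needs a learning rate that shrinks with the horizon [13]. For a fixed rate the bound is linear in $T$, and self-play in zero-sum games moves away from equilibrium [5, 10].

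Bailey, Nagarajan and Piliouras [4] studied fixed-rate MWU when agents sample their strategies. For two agents, under nondegeneracy and small-step assumptions, they showed that play concentrates on pure strategies. Since a nearly pure strategy hardly moves, they argued that regret should be sublinear, and they measured growth close to $\sqrt T$ in random games. They left the rate open. Later work on the same Markov chain concerns its limit points [11].

With a fixed rate, MWU increasingly resembles fictitious play as the payoff vectors grow. Regret $O(\sqrt T)$ is known for fictitious play in diagonal games [1], and for fixed-step gradient descent in $2\times2$ games [6] and certain rock-paper-scissors settings [14]. It fails for fictitious play in general. Daskalakis and Pan [12] showed this using adversarial tie-breaking. Wang [17] obtained regret $T^{2/3}$ with no ties after the first round, and Abernethy, Lazarsfeld and Wibisono [2] obtained $T^{1-1/k}$ for every $k$. These examples rely on exact timing, whereas sampling disturbs every change of strategy. So we ask:

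*How large can the regret of stochastic MWU be in a fixed zero-sum game? Can a pattern that produces large regret survive the algorithm's own noise forever?*

**Our results and techniques.** The worst-case exponent is exactly $2/3$. Our main result is the lower bound, which holds in one game for all learning rates and at all large times (Theorem 1). We know of no published lower bound above $\sqrt T$ for this model. To show that it is sharp, we also prove a matching upper bound (Theorem 7).

The exponent has a simple explanation. Each switch of strategy adds about one unit of regret and one unit of noise. A pattern with one switch every $a$ rounds can hope to survive $H$ switches only if $\sqrt H\lesssim a$. With $T=aH$, this gives $H\lesssim T^{2/3}$. To reach this limit, a game must never significantly amplify its accumulated noise. Our construction has three ingredients.

1. An oscillator produces the switches. Its period is exactly independent of its amplitude, so amplitude errors do not grow into phase errors.
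2. A reflection exactly cancels the oscillator's outward drift.
3. The parameters that set the period must grow, but they cannot tolerate regular exposure to noise. We build a counter machine into the game. It leaves them untouched for long epochs and rescales them only $O(\log T)$ times.

The idea of repeatedly running and resetting an inner cycle comes from [17, 2], as does the use of setup strategies. Our notation follows the Hamiltonian view of zero-sum learning [7, 16], and our program uses standard devices of reversible computing [9, 15]. Computation was embedded in noiseless replicator dynamics by a different method in [3]. The upper bound uses a stochastic analogue of volume expansion [10], and it controls gradients by entropy increments in the manner of [8].

## 2 Preliminaries & Model

### 2.1 Network Zero-Sum Games

Each of finitely many agents $i$ has $S_i$ pure strategies. At the profile $s$, agent $i$ receives $\sum_{j\ne i}A^{(ij)}_{s_is_j}$, where $A^{(ji)}=-(A^{(ij)})^{\mathsf T}$.

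### 2.2 Stochastic MWU and Regret

Fix learning rates $\eta_i>0$ and initial payoff vectors $Y_i^0$. In round $t$ the agents independently draw $s_i^t\sim X_i^t$, where

$$X^t_{ik}=\frac{\exp(\eta_iY^t_{ik})}{\sum_{k'}\exp(\eta_iY^t_{ik'})},\qquad Y_i^{t+1}=Y_i^t+u_i^t,\qquad u^t_{ik}=\sum_{j\ne i}A^{(ij)}_{ks_j^t}.\tag{Stochastic MWU}$$

The *uniform start* is $Y^0=0$. The regret of agent $i$ is $\mathrm{Reg}_i(T)=\max_k\sum_{t<T}(u^t_{ik}-u^t_{is_i^t})$. Replacing $u^t_{is_i^t}$ by $\langle X_i^t,u_i^t\rangle$ changes it only by a martingale with bounded increments. The total regret is

$$\mathrm{Reg}(T)=\sum_i\mathrm{Reg}_i(T)=\sum_i\max_k\,(Y^T_{ik}-Y^0_{ik}).\tag{1}$$

It equals $T$ times the Nash gap of the empirical frequencies, so it is nonnegative.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

### 2.3 Register Games

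We describe two-agent games in the following way. A *register* is an integer variable owned by one agent. On a finite set of registers, fix an antisymmetric integer bracket $\{x,x'\}$ that vanishes when $x$ and $x'$ have the same owner. Extend it bilinearly to linear forms.

Each agent has several *menus*. A menu is a finite list of linear forms in her own registers, called *options*. A pure strategy selects one option from each of her menus, and its form is their sum. When the agents play forms $F_1,F_2$, agent 1 receives $\{F_1,F_2\}$ and agent 2 receives $\{F_2,F_1\}$. Each register $x$ then increases by $\{x,F_1+F_2\}$.

The value of every strategy's form thus increases by that strategy's payoff. If $Y^0$ lists the initial values of the forms, then $Y^t$ lists their current values. Stochastic MWU therefore chooses independently from each menu, with probabilities proportional to $\exp(\eta_i\cdot\text{value})$.

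*Data* registers come in *conjugate pairs* $(x,x^*)$ with opposite owners. They satisfy $\{x,x^*\}=1$ and have zero bracket with all other registers. Let $V$ be a function of data registers, no two of which are conjugate. Define the map

$$\Phi_V:\qquad x\mapsto x+\partial V/\partial x^*,\qquad x^*\mapsto x^*-\partial V/\partial x .$$

It does not move the arguments of $V$. Hence

$$\Phi_V\Phi_{V'}=\Phi_{V+V'}\quad\text{if the arguments of $V$ and $V'$ together contain no conjugate pair.}\tag{2}$$

## 3 A Game with Regret $T^{2/3-o(1)}$

**Theorem 1.** *There is a two-agent zero-sum game with integer payoffs such that the following hold for all $\eta_1,\eta_2>0$.*

1. *For every $\delta>0$ there are $Y^0$ and $T_0$ such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\ge \frac{T^{2/3}}{(\log T)^6}\qquad\text{for all }T\ge T_0 .$$
2. *From the uniform start, the same event has positive probability for some $T_0$. In particular, $\mathbb E\,\mathrm{Reg}(T)=\Omega(T^{2/3}/(\log T)^6)$.*

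When $\eta_1=\eta_2$, the bound in expectation can be made to hold for each agent separately. Let the agents play two copies of the game at once with their roles exchanged. Then each has expected regret $\mathbb E\,\mathrm{Reg}(T)$.

This section builds the game. The lemmas are proved in Appendices A–C and the theorem in Appendix D.

We work with a *truncated* process. In each menu it discards all options more than $\Theta\ge1$ below the best, and renormalizes. The remaining options are said to *survive*. Appendix D couples this process with Stochastic MWU. All of its randomness will have the following form.

**Lemma 2.** *Let $2t_0\in\mathbb Z$ and $v\ge1$. Suppose that in the rounds with $|t-t_0|\le\Theta$ only two options of a menu can survive, and that the value of the new one minus the old one is $v(t-t_0)$. Then each is used in these rounds as often as if the agent switched once, at time $t_0+\frac12+\xi$. Given the past, $\xi$ is symmetric, and $|\xi|\le\Theta+1$.*

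We call $\xi$ a *noise variable*. An identity holds *up to noise* if it holds after adding a linear combination of noise variables with nonrandom coefficients.

### 3.1 Constructing the Clock

Let $L\ge4$ be even. Besides the data, there are clock registers $w_1,\dots,w_L$. Agent 1 owns the odd ones and agent 2 the even ones. Set $w_{s+L}=-w_s$. Their only nonzero brackets are $\{w_{s+1},w_s\}=-\{w_s,w_{s+1}\}=1$. If $\sigma_s$ is the coefficient of $w_s$ in the forms played, then $w_s$ increases by $\sigma_{s-1}-\sigma_{s+1}$.

Each $w=w_s$ is a *site*, with menus of one of the types below. A fifth type appears in Section 3.3. Here $\mu,\nu$ are integer forms in data registers of the site's owner, and $\mu_+=\max(\mu,0)$.

| Type | Menus | Effect on data | Condition |
|---|---|---|---|
| plain | $\{-w,w\}$ | none | |
| shear | $\{\pm\frac{w+\mu}2\}$ and $\{\pm\frac{w-\mu}2\}$ | $\Phi_{\mu^2/2}$ | |
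| ridge | $\{-w,\mu,w\}$ | $\Phi_{\mu_+^2/2}$ | $\lvert\mu\rvert>5\Theta$ |
| kink | $\{-w,\mu+\nu,\mu-\nu,w\}$ | $\Phi_{(\mu+\lvert\nu\rvert)^2/2}$ | $\mu>0,\ \lvert\nu\rvert>5\Theta$ |

Start with $w_1=\dots=w_L=-2H$ for a large integer $H$. *Crossing $s$* is the passage of $w_s$ from negative to positive values. Let $t_s^0$ be the time at which $w_s$, linearly interpolated, vanishes. Let $t_s$ be the time at which a single jump of $\sigma_s$ from $-1$ to $1$ would give the same sum of $\sigma_s$ over the crossing. The *delay* is $\delta_s=t_s-t_s^0$. The *gap* $g_s$ is defined by $w_s=-2g_s$ just before $w_s$ starts to rise.

**Lemma 3.** *The following hold as long as the current gaps exceed a large constant multiple of $\Theta$ and of the size of the data.*

1. *Crossings occur one at a time in the order $s=1,2,\dots$, and the data change only during crossings. We have $g_1=\dots=g_{L-1}=H$, $g_L=2H+\delta_1$, and*
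$$t^0_{s+1}=t_s+g_{s+1},\qquad g_{s+L}=g_{s+1}+\delta_s+\delta_{s+1}.\tag{3}$$
2. *Under the stated condition, a site in the table has the stated effect up to noise, and $|\delta_s|\le\Theta+2$. It moves a data register only if the conjugate register occurs in a surviving option.*

The menus are invariant under $w\mapsto-w$. So the same list of operations is performed in every *period* of $L$ crossings. Inserting plain sites lets us put operations of either agent in any order. A list of consecutive sites is a *block*.

### 3.2 Constructing the Gates

Two data registers serve as *units*: $a$, owned by agent 1, and $\tilde a$, owned by agent 2. Data registers other than $a,\tilde a,a^*,\tilde a^*$ are *ordinary*. Four ordinary pairs are reserved as *helpers*.

The next lemma applies $\Phi_V$ conditionally on a *test* $y$. It uses a large positive register $G$, called the *gauge*.

**Lemma 4.** *Let $V$ be an integer combination of quadratic monomials in ordinary registers and units, excluding the monomial $a\tilde a$. Alternatively, let $V$ be $2a^*\tilde a$ or $2\tilde a^*a$. Let $y$ be an integer form in ordinary registers, and let $G$ be an ordinary register. Assume that the registers occurring in $V,y,G$ include no helper and no conjugate pair.*

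*For every $C_0$ there are a block and $c_0>0$ with the following property. Suppose that initially all data have size at most $C_0G$, and that $\Theta$ and the helpers have size at most $c_0|y|$. Then:*

1. *Up to noise, the block applies $\Phi_V$ if $y>0$ and the identity if $y<0$. There are $O(1)$ noise terms, whose coefficients depend only on the sign of $y$.*
2. *The data remain $O(G)$ throughout.*
3. *The units are exactly unchanged, unless $y>0$ and $V$ contains $a^*$ or $\tilde a^*$.*

We call this block a *gate*.

### 3.3 Constructing the Heater

Let $q$ and $Z$ be ordinary registers of agent 1, and write $p=q^*$. A *heater* is an odd site $s$ whose menu consists of $\pm w_s$ and

$$F_k=Z-7a+k(q+7a)-2k^2a,\qquad k=-2,\dots,2 .$$

Its two neighbors share a single menu, with options

$$\pm(w_{s-1}+w_{s+1})\qquad\text{and}\qquad\pm(w_{s-1}-w_{s+1})+lp-l^2\tilde a,\quad l=-2,\dots,2 .$$

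While the options $F_k$ are in use, $(q,p)$ oscillates with period $12a+6\tilde a$.

**Lemma 5.** *There is $c_1>0$ such that the following hold when $2.3\le\tilde a/a\le2.5$ and $\Theta,|q|,|p|\le c_1a$.*

1. *If $|Z|\le c_1a$, the heater and its neighbors act as plain sites.*
2. *Let $Z=a+M(12a+6\tilde a)+\varepsilon$, where $M$ is a positive integer and $M,|\varepsilon|\le c_1a$. Put $\bar q=q+3M$. The neighbors act as plain sites. Up to noise, the heater has delay $3M+\frac12$ and changes the data by*
$$\begin{aligned}
\Delta q&=6M,&\Delta a^*&=M(124a+66\tilde a)+\varepsilon+(24M+2)\bar q,\\
\Delta p&=-2\varepsilon-4\bar q,&\Delta\tilde a^*&=M(60a-8\tilde a)+12M\bar q,\\
\Delta Z^*&=-(Z-a)-2\bar q.
\end{aligned}$$
*All other data are unchanged. There are $16M+2$ noise variables. Their coefficients are $O(M)$ in $a^*,\tilde a^*$ and $O(1)$ elsewhere.*

*Part 2 holds provided that two fixed running sums of these noise variables, with $O(1)$ coefficients, stay below $c_1a$ in size.*

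Write $\mathbf a=(a,\tilde a)^{\mathsf T}$ and $\mathbf a^*=(a^*,\tilde a^*)^{\mathsf T}$, and use the same convention for other letters. Take ordinary registers $\mathbf m\approx M\mathbf a$, and set

$$V_1=Z^*(a+12m+6\tilde m),\qquad B=\begin{pmatrix}112&60\\60&-8\end{pmatrix}.$$

The instruction HEAT is the following block. Each $\Phi$ is a gate, and all the gates have the same test.

1. Apply $\Phi_{V_1}$.
2. Do the following twice: $\Phi_{-q^2}$, a heater, $\Phi_{-q^2}$, and the reflection $(q,p)\mapsto(-q,-p)$.
3. Apply $\Phi_{-(Z-a)^2}$, then $\Phi_{-V_1}$, then $\Phi_{2\mathbf m^{\mathsf T}B\mathbf a}$.

The reflection is unconditional and consists of six shears (Appendix B).

**Lemma 6.** *Assume the hypotheses of Lemmas 4 and 5 at each step. Up to noise, HEAT is the identity if its test is negative. If the test is positive, its only effects on the data, up to noise, are*

$$\Delta\mathbf a^*=-2B(\mathbf m-M\mathbf a),\qquad\Delta\mathbf m^*=-2B\mathbf a .$$

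Thus HEAT restores the oscillator while adding order $M$ to the gaps, and hence to the regret. Step 3 keeps $\mathbf a^*$ small. Otherwise the options containing $\mathbf a^*$ would eventually be played and would disturb the units.

### 3.4 Constructing the Program

A *counter* $x$ with value $\langle x\rangle\in\mathbb N$ is stored in two ordinary registers $\mathbf x\approx\langle x\rangle\mathbf a$. One of the counters is $m$. Two further ordinary registers $\mathbf W=(W,\tilde W)^{\mathsf T}$ serve as gauges. Let

$$U=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad\rho=\|U\|=\|U^{-1}\|=3+2\sqrt2 .$$

Applying $\Phi_{2x^*\tilde x}$ and then $\Phi_{2\tilde x^*x}$ maps $(\mathbf x,\mathbf x^*)$ to $(U\mathbf x,U^{-1}\mathbf x^*)$. We call this *scaling* $\mathbf x$. Besides HEAT, the instructions are:

- `x += 1` and `x -= 1`, which apply $\Phi_{\pm\mathbf x^*\cdot\mathbf a}$;
- DISCHARGE, which applies $\Phi_{-\mathbf m^{\mathsf T}B\mathbf m}$;
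- RESCALE, which scales $\mathbf a$ and every counter except $m$;
- GAUGE, which scales $\mathbf W$.

The routine GROW$(x,x')$ multiplies the pair of *values* $(\langle x\rangle,\langle x'\rangle)$ by $U$. It is `repeat x' times {x += 2}; repeat x times {x' += 2}`. The program is:

```
forever:
    repeat Q times:                            (one epoch)
        repeat M times { m += 1 }
        repeat R times { repeat M times { HEAT }; DISCHARGE }
        repeat M times { m -= 1 }
        GROW(M,M'); RESCALE; GAUGE; GAUGE
    five times { RESCALE; GAUGE }
    six times { GROW(R,R') }
    double Q
```

The last three lines count as part of the preceding epoch. Number the epochs $n=n_0,n_0+1,\dots$, where $n_0$ is a large power of 2. Put $r=\lfloor\log_2n\rfloor$ and $v_k=U^k(1,1)^{\mathsf T}$. We start with $\langle Q\rangle=n_0$ and choose the other initial values so that, without noise, epoch $n$ begins with

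$$(\langle M\rangle,\langle M'\rangle)=v_n,\qquad(\langle R\rangle,\langle R'\rangle)=v_{6r},\qquad\mathbf a=v_{n+5r},\qquad\mathbf W=v_{2n+5r}.$$

Let $M_n,R_n,a_n,W_n$ be the first coordinates of these vectors. Put $\lambda_n=\rho^r$, so that $cn^{2.5}\le\lambda_n\le n^{2.6}$. Then $M_n\asymp\rho^n$ and

$$a_n\asymp\lambda_n^5M_n,\qquad W_n\asymp\lambda_n^5M_n^2,\qquad K_n:=R_nM_n\asymp\lambda_n^6M_n,\qquad H_n:=K_nM_n\asymp\lambda_n^6M_n^2.\tag{4}$$

Epoch $n$ has order $K_n$ periods and order $H_n$ switches. Its gaps and its regret have order $H_n$. The scales are chosen so that $\sqrt{H_n}\ll a_n$, which protects the data from noise, and $W_n\ll H_n$, which keeps the crossings apart. The elapsed time has order $K_nH_n$, which is $H_n^{3/2}$ up to logarithmic factors.

## 4 No Larger Exponent Is Possible

**Theorem 7.** *For every network zero-sum game, all learning rates and every $Y^0$, each agent has*
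$$\mathbb E\,\mathrm{Reg}_i(T)\le C\,T^{2/3}(\log T)^{1/3}\qquad(T\ge2).$$

The proof studies the Markov chain of strategy counts. Its transition matrix has column sums at most 1, so its entropy is nondecreasing, and that entropy is $O(\log T)$. Closely spaced switches by interacting agents force the entropy up, so there cannot be many of them. Appendix E gives the details.

**Corollary 8.** *For any fixed learning rates and the uniform start, the maximum over finite two-agent zero-sum games of $\limsup_T\log(1+\mathbb E\,\mathrm{Reg}(T))/\log T$ is $2/3$. No network zero-sum game has a larger exponent.*

## 5 Conclusion

The concentration on pure strategies found in [4] does come with sublinear regret, but the worst-case exponent is $2/3$. Equivalently, the worst-case Nash gap of the empirical frequencies is $T^{-1/3}$ up to logarithms. Sampling rules out the arbitrarily slow polynomial rates of fictitious play, yet it does not restore $\sqrt T$ regret.

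Our game is very large and highly structured, and from the uniform start the probability we obtain is tiny. Whether almost every game has regret $T^{1/2+o(1)}$, as the experiments in [4] suggest, remains open. So does the exact power of the logarithm.

## A Switches and the Clock

**Proof of Lemma 2.** Let the rounds in question be $t_-,\dots,t_+$, so that $t_-+t_+=2t_0$. Put $\tau=t_-+\#\{\text{uses of the old option}\}$. Given the past, the choices in these rounds are independent. Their law is preserved by reflecting time about $t_0$ and exchanging the two options. This sends $\tau$ to $2t_0+1-\tau$. So $\xi=\tau-t_0-\frac12$ is symmetric, and it is bounded because $t_-\le\tau\le t_++1$. ∎

**Proof of Lemma 3.** Suppose that crossing $s$ is next. Then $\sigma_{s-1}=1$ and $\sigma_s=\dots=\sigma_{s+L-1}=-1$. So $w_{s-1}$ and $w_s$ rise at speed 2, and the other clock registers rest. The speed of $w_s$ does not depend on $\sigma_s$.

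An option containing data can survive at site $s$ only when $|w_s|$ is at most a constant times $\Theta$ plus the size of the data. At such times all other clock registers are of the order of a gap, so no other site acts. (The shared menu next to a heater is checked in Appendix C.)

Hence $w_s=2(t-t_{s-1})-2g_s$ throughout crossing $s$, with $t_0=0$. This gives $t_s^0=t_{s-1}+g_s$. Crossing $s+1$ stops $w_s$ at the value

$$2(t_{s+1}-t_s^0)=2(\delta_s+g_{s+1}+\delta_{s+1}).$$

Since $w_{s+L}=-w_s$, we obtain (3). Similarly, $w_0$ stops at $2H+2t_1$, which gives $g_L$.

For part 2, note that $2t_s^0\in\mathbb Z$ because $w_s$ is an integer. The values of $\mu$ and $\nu$ are constant during the crossing, since the opponent plays no data.

At a shear, Lemma 2 applies independently to the two menus. They switch at times $t_s^0-\frac\mu2+\frac12+\xi$ and $t_s^0+\frac\mu2+\frac12+\xi'$. So the form $\mu$ is played with total signed multiplicity $\mu+\xi'-\xi$. This is $\Phi_{\mu^2/2}$ up to noise, and $\delta_s=(1+\xi+\xi')/2$.

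A ridge with $\mu>5\Theta$ has the same two switches. At a ridge with $\mu<-5\Theta$, the option $\mu$ never survives and the site is plain. At a kink, only the larger of $\mu\pm\nu$ can survive, and it acts as a ridge. ∎

## B Proof of Lemma 4

Call the helper pairs $(b,b^*)$, $(d,d^*)$, $(z,z^*)$ and $(z',z'^*)$. Write $S_\mu=\Phi_{\mu^2/2}$. We first ignore noise.

**Step 1: turns and inverses.** The product $S_xS_{x^*}S_x$ is the quarter turn $(x,x^*)\mapsto(x^*,-x)$. Its square is the reflection used in HEAT. By turning an ordinary pair and later turning it back, we can give either of its registers to either agent.

Suppose $\{\mu,\nu\}=\pm1$. Both $S_\mu$ and $S_\nu$ fix the subspace $\{\mu=\nu=0\}$ and preserve a complementary plane. On that plane $S_\mu^jS_\nu$ has determinant 1 and trace $2-j$. Therefore

$$(S_\mu S_\nu)^6=\mathrm{id},\qquad(S_\mu^2S_\nu)^4=\mathrm{id}.\tag{5}$$

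Let $\mu$ be a form of one agent in which $b$ has coefficient 1. Taking $\nu=b^*$ in (5) writes $S_\mu^{-1}$ as a product of shears. Since $-\mu_+^2=(-\mu)_+^2-\mu^2$, we also obtain the *negative ridge* $\Phi_{-\mu_+^2/2}$.

**Step 2: control by a large register.** Suppose that $|z|\ge G/2$ and all data are $O(G)$. Put $\zeta=\Lambda z+b$ for a large integer constant $\Lambda$. Then

$$\tfrac12\left[(\zeta+x+x')_+^2-(\zeta+x)_+^2-(\zeta+x')_+^2+\zeta_+^2\right]=xx'\,\mathbf 1[z>0]$$

in a neighborhood of the current state. Let $xx'$ be a monomial of the first kind allowed in the lemma. It may also contain helpers from the pairs of $d$ and $z'$. After turns, $x,x',z,b$ have a common owner. By (2), two ridges and two negative ridges apply $\Phi_{\pm xx'}$ if $z>0$ and the identity if $z<0$.

Sums of monomials are handled one term at a time. The same construction works with $-z$, or with the roles of $z$ and $z'$ exchanged. None of these sites contains $a^*$ or $\tilde a^*$, so the units do not move.

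**Step 3: changing a unit.** We treat $V=2a^*\tilde a$; the other case is symmetric. Agent 2 owns $a^*$ and $\tilde a$. Give her $z$, $b$ and $d^*$ as well, and put $\mu=a^*+d^*$. For $\nu\in\{\mu,\mu+\tilde a\}$, the identity

$$\tfrac12(\zeta+\nu)_+^2+\tfrac12(\zeta-\nu)_+^2-\zeta_+^2=\nu^2\,\mathbf 1[z>0]$$

gives a block $P_\nu$ that applies $S_\nu^2$ if $z>0$ and the identity if $z<0$. The register $a^*$ occurs only in its two positive ridges. When $z<0$ their options never survive, so $a$ is untouched.

By (5), the block $S_d(P_\mu S_d)^3$ applies $S_\mu^{-2}$ if $z>0$. If $z<0$ it applies $\Phi_{2d^2}$, which we undo using Step 2. Composing with $P_{\mu+\tilde a}$ gives, for $z>0$, the map $\Phi_{V'}$ with

$$V'=(\mu+\tilde a)^2-\mu^2=2a^*\tilde a+2d^*\tilde a+\tilde a^2 .$$

Step 2 removes the last two terms.

**Step 4: control by the test.** Now let the helpers be small, as in the lemma. Let $\epsilon=\operatorname{sign}y=\operatorname{sign}(y+z^*)$ and $K=\frac12(G+\epsilon(y+z^*))^2$. After turns, a kink applies $\Phi_K$, which adds $\epsilon(G+|y+z^*|)$ to $z$. Perform the following operations.

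1. Apply the kink. Now $\epsilon z\ge G/2$.
2. Apply $\Phi_V$ if $z>0$.
3. Apply $\Phi_{\epsilon Gz'^*}$, reading $\epsilon$ from $z$. Now $\epsilon z'\ge G/2$.
4. Apply $\Phi_{-2K}$, reading $\epsilon$ from $z'$. Now $\epsilon z\le-G/2$.
5. Apply $\Phi_{-\epsilon Gz'^*}$, reading $\epsilon$ from $-z$.
6. Apply the kink again.

Steps 2 and 3 supply operations 2–5. Between these operations, and between the controlled maps within them, the data are $O(G)$ with a constant independent of $\Lambda$. So $\Lambda$ can be chosen large enough. The arguments of $K$, $V$ and $Gz'^*$ contain no conjugate pair. By (2), everything cancels except operation 2.

**Noise.** In the noise-free run, each ridge argument has size at least $cG$, and each kink has $|\nu|\ge|y|/2$. Their signs are determined by $\epsilon$. The block has a fixed length, so noise moves each register by $O(\Theta)$. For small $c_0$ this changes none of the signs and preserves the conditions of Lemma 3. Each site therefore acts as a fixed linear map plus noise, and the three claims follow. ∎

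## C The Heater

**Proof of Lemma 5.** Before the end of crossing $s-2$ and after the start of crossing $s+2$, the registers $w_{s-1},w_{s+1}$ are large and have the same sign. Only an option $\pm(w_{s-1}+w_{s+1})$ of the shared menu then survives. In between, only $l=0$ survives while $|p|<\tilde a-\Theta$, and the neighbors act as plain sites. If $Z$ is small, every $F_k$ is below $-a/2$. This proves part 1.

For part 2, put $\alpha=2a$, $\tilde\alpha=\tilde a$ and $\hat q=q+7a$. Define the energy

$$h=\max_k\,(k\hat q-k^2\alpha)+\max_l\,(lp-l^2\tilde\alpha).$$

The best $k$ changes at $\hat q=\pm\alpha,\pm3\alpha$, and the best $l$ changes at $p=\pm\tilde\alpha,\pm3\tilde\alpha$. Playing $(k,l)$ moves $(\hat q,p)$ by $(l,-k)$. Initially the best pair is $(2,0)$, and $h=6a+2q$.

*A quarter turn.* Start at $p=0$, where $\hat q=h/2+2\alpha$, and stop at $\hat q=0$. We interpolate linearly at both ends. Suppose that the four switches come $\theta_1,\dots,\theta_4$ after the corresponding ties. Solving for the ties in order gives:

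| $(k,l)$ | Duration |
|---|---|
| $(2,0)$ | $\tilde\alpha/2+\theta_1$ |
| $(2,-1)$ | $h/2-\alpha+\theta_2$ |
| $(1,-1)$ | $2\alpha+2\tilde\alpha-h-2\theta_1-2\theta_2+\theta_3$ |
| $(1,-2)$ | $h/2-\tilde\alpha+\theta_1+(\theta_2-\theta_3)/2+\theta_4$ |
| $(0,-2)$ | $\alpha/2-\theta_4$ |

For $h$ close to $6a$, all durations exceed $a/3$, so the switches are well separated. Each tie is an integer quantity crossing zero at speed 1 or 2. Thus Lemma 2 applies, and $\theta_j=\frac12+\xi_j$.

The total duration is
$$\tfrac32(\alpha+\tilde\alpha)+\tfrac12(\theta_3-\theta_2),$$
*which does not depend on $h$*. The energy increases by $2\theta_1+\theta_2+\theta_3+2\theta_4$, which is 3 up to noise. Summing over the rounds of the quarter turn gives, up to noise,

$$\sum k^2=3\tilde\alpha-2\alpha+\tfrac32h+\tfrac72,\qquad\sum l^2=3\alpha-2\tilde\alpha+\tfrac32h+1 .$$

*A full turn.* The substitution $(\hat q,p,k,l,\alpha,\tilde\alpha)\mapsto(-p,\hat q,-l,k,\tilde\alpha,\alpha)$ turns the next quarter into the one just computed. So, up to noise, a full turn takes time $\tau=12a+6\tilde a$ and raises $h$ by 12. It therefore raises $q$ by 6. Over a turn that starts at $q$, we have $\sum k=0$ and, up to noise,

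$$\sum k^2=20a+12\tilde a+12(q+3),\qquad\sum l^2=60a-8\tilde a+12(q+3).\tag{6}$$

Each noise variable changes the energy and the elapsed time by $O(1)$ times itself, and it has no effect on the durations of later quarters. These accumulated errors in energy and time are the two running sums in the statement.

*Starting and stopping.* When $l=0$, the value $F_2=Z-a+2q$ is constant. The run starts at the tie $-w_s=F_2$. Let $q'$ be the value of $q$ after $M$ turns. The tie $w_s=Z-a+2q'$ comes after time

$$Z-a+q+q'=M\tau+\varepsilon+q+q'.$$

So it occurs on the segment $(2,0)$, close to $p=0$.

The options $\pm w_s$ do not interfere between these two switches. Indeed, $w_s$ rises by 2 per round. The value $\max_kF_k$ changes by at most 2 per round, since $|kl|\le2$ on the orbit, and it is constant during the first and last $a$ rounds of the run.

Lemma 2 applies at both ends. Up to noise, the delay is $\frac12+\frac12(q'-q)$. The run consists of $M$ turns and a signed extra time $\varepsilon+2\bar q$ on the segment $(2,0)$.

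In each round of the run, $Z^*$ changes by $-1$, $a^*$ by $7-7k+2k^2$, and $\tilde a^*$ by $l^2$. In the extra time, $p$ changes at rate $-2$ and $a^*$ at rate 1. Summing (6) over the $M$ turns gives the stated formulas. An error in the energy enters at most $M$ of these terms, which gives the bounds on the coefficients. ∎

**Proof of Lemma 6.** If the test is negative, the heaters are plain and the two reflections cancel.

Otherwise, step 1 sets $Z=a+M\tau+\varepsilon$ for some small $\varepsilon$. A heater together with its two gates $\Phi_{-q^2}$ maps $(q,p)$ to $(q+6M,p-2\varepsilon)$. A translation followed by a reflection is an involution, so step 2 restores $(q,p)$.

The two values of $\bar q$ are $q+3M$ and $-q-3M$, so their contributions cancel. The gate $\Phi_{-(Z-a)^2}$ then restores $Z^*$ and subtracts $2M\tau+2\varepsilon$ from $a^*$. Apart from step 1, the total change so far is $\Delta\mathbf a^*=2MB\mathbf a$.

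Since $Z^*$ has been restored, $\Phi_{-V_1}$ undoes step 1. The last gate subtracts $2B\mathbf m$ from $\mathbf a^*$ and $2B\mathbf a$ from $\mathbf m^*$. ∎

## D Proof of Theorem 1

### D.1 Compiling the Program

We first write the program as a finite flowchart. Each statement `repeat x times P` gets a private counter $x^\circ$, initially zero, and two states:

```
while x  != 0 { x  -= 1; x° += 1; P }
while x° != 0 { x° -= 1; x  += 1 }
```

To double $Q$, take an empty body and add 2 in the second line. A loop whose body contains no loop is a single transition from its state to itself.

Each transition has a *guard*, which selects it among the transitions leaving its source. It also has a *post-condition*, which identifies it among the transitions entering its target. At the first state above, the post-condition is $x^\circ=0$ on entry and $x^\circ\ne0$ on return. At the second it is $x=0$ on entry and $x\ne0$ on return. Every guard and post-condition is either trivial or says that one counter is zero or nonzero.

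Add a flag counter $f$ for each state, equal to 1 at the current state and 0 elsewhere. Add a flag $f_\theta$ for each transition $\theta$, and a spare flag $f_\circ$, all initially 0. Add two counters $o,o'$ with constant value 1.

The test $y=2f-o$ expresses $\langle f\rangle=1$. The test $y=2(f-x)-o$ expresses that $\langle f\rangle=1$ and $\langle x\rangle=0$. Both are approximately odd multiples of $a$. To increment under the condition "$\langle f\rangle=1$ and $\langle x\rangle\ne0$", increment under the first test and decrement under the second. Decrements are treated likewise.

One period consists of three passes through all transitions $\theta:f\to f'$.

1. Increment $f_\theta$ if $\langle f\rangle=1$ and the guard holds.
2. If $\langle f_\theta\rangle=1$, decrement $f$, increment $f'$, and execute the instructions of $\theta$.
3. Decrement $f_\theta$ if $\langle f'\rangle=1$ and the post-condition holds.

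This performs exactly one transition per period.

A gate may not modify its own test or gauge, so two instructions need care. For RESCALE, use the test $2f_\theta-o$ to increment $f_\circ$ and then to scale all counters except $m,f_\theta,o$. Next scale $f_\theta$, $o$ and $\mathbf a$ using the test $2f_\circ-o'$. Finally decrement $f_\circ$ using the first test. In GAUGE, the gate $\Phi_{2W^*\tilde W}$ uses the gauge $\tilde W$. All other gates use $W$.

Start with exact counters $\mathbf x=\langle x\rangle\mathbf a$, with $\mathbf a$ and $\mathbf W$ as in Section 3.4, and with all other data zero. Start the clock with $H=H_{n_0}$.

In epoch $n$, all counter values are $O(M_n)$. So in the noise-free run, the data between gates are $O(M_na_n)=O(W_n)$, uniformly in large $n_0$. Choose $C_0$ in Lemma 4 to be twice the resulting bound on the ratio of data to gauge. This fixes all the blocks and hence the game. The game does not depend on $n_0$ or on the learning rates. The constants in Sections D.2 and D.3 do not depend on $n_0$.

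### D.2 Errors in the Data

Run the truncated process with $\Theta=n^2$ in epoch $n$. As long as the hypotheses of Lemmas 3–5 hold and all tests have their intended signs, the sequence of operations is deterministic. Every register is then its noise-free value plus a fixed linear combination of noise variables. If one of these requirements ever fails, set all later noise variables to zero. The noise variables then form a martingale difference sequence.

By the Azuma–Hoeffding inequality, a fixed combination of noise variables from epoch $n$ satisfies

$$\Pr\Big[\Big|\sum_j\gamma_j\xi_j\Big|>n^3\|\gamma\|_2\Big]\le2e^{-n^2/8}.\tag{7}$$

Apply (7) to the noise accumulated in each quantity below from the start of the epoch to the end of each gate or heater. Apply it also to the running sums and total noise of each heater run. These are $e^{O(n)}$ combinations in epoch $n$. Let $\mathcal G$ be the event that none of the bounds is exceeded in any epoch. Then $\Pr[\mathcal G]\to1$ as $n_0\to\infty$. We show that on $\mathcal G$, for large $n_0$, no requirement can be the first to fail.

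Let $J$ be the number of executions of HEAT since the last DISCHARGE. For each counter $x$ define

$$e_x=\mathbf x-\langle x\rangle\mathbf a,\qquad e_x^*=\begin{cases}\mathbf x^*,&x\ne m,\\ \mathbf m^*+2JB\mathbf a,&x=m,\end{cases}\qquad\text{and put}\quad\beta=\mathbf a^*+\sum_x\langle x\rangle e_x^* .$$

Up to noise, the instructions act on these quantities as follows.

- An increment adds $\mathbf a$ to $\mathbf x$ and subtracts $\mathbf x^*$ from $\mathbf a^*$. It changes none of them, because $m$ is modified only when $J=0$. The same holds for a decrement.
- HEAT adds $-2Be_m$ to $\beta$, by Lemma 6.
- DISCHARGE occurs when $J=\langle m\rangle=M_n$. It adds $2Be_m$ to $e_m^*$ and $2M_nBe_m$ to $\beta$.
- RESCALE occurs when $J=\langle m\rangle=0$. It multiplies $\beta$ by $U^{-1}$. For $x\ne m$, it multiplies $e_x$ by $U$ and $e_x^*$ by $U^{-1}$.

Up to noise, no instruction changes $q,p,Z,Z^*$ or the helpers.

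Epoch $n$ has $O(K_n)$ periods, and hence $O(H_n)$ noise variables. Only $O(K_n)$ of these come from outside the heaters. Each enters $\beta$ with coefficient $O(M_n)$ and the other quantities with coefficient $O(1)$, with one exception. By part 3 of Lemma 4, just $O(1)$ noise variables per epoch reach $\mathbf a$. These enter $e_x$ for $x\ne m$ with coefficient $O(M_n)$.

Heater noise never reaches $\mathbf m$, and $\mathbf m$ is never scaled. So during epoch $n$,

$$|e_m|\le C\sum_{k\le n}k^3\sqrt{K_k}\le Cn^3\sqrt{K_n}.$$

Let $D_n$ be the largest Euclidean norm, between instructions of epoch $n$, of any of $e_x$, $e_x^*$, $\beta/M_n$, $q$, $p$, $Z$, $Z^*$ and the helpers. Over the epoch, HEAT and DISCHARGE contribute $O(R_nn^3\sqrt{K_n})$ to these quantities. Noise in the units contributes $O(M_nn^2)$. Both are $O(n^3\sqrt{H_n})$, because $R_n^2\le M_n$ for large $n$. The remaining noise is $O(n^3\sqrt{H_n})$ on $\mathcal G$.

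If epoch $n$ executes RESCALE $j_n$ times, it follows that

$$D_n\le\rho^{j_n}D_{n-1}+Cn^3\sqrt{H_n},\qquad D_{n_0-1}=0.$$

The units grow by the same factors $\rho^{j_n}$. Using (4), we get

$$\frac{D_n}{a_n}\le C\sum_{k\ge n_0}\frac{k^3\sqrt{H_k}}{a_k}\le C\sum_{k\ge n_0}\frac{k^3}{\lambda_k^2}\le\frac C{n_0}.\tag{8}$$

The same recursion shows that $\mathbf a$ is within $Ca_n/n_0$ of its noise-free value. With GAUGE in place of RESCALE, it shows that $\mathbf W$ and $\mathbf W^*$ are within $CW_n/n_0$ of theirs. By (8), so is $\mathbf a^*$.

Within an instruction, these errors change by at most a constant factor, plus the noise of its gates and heaters. In addition, $q$ moves by $6M_n=o(a_n)$. The running sums in a heater are $O(n^3\sqrt{M_n})=o(M_n)$.

For large $n_0$ we conclude that every test has its intended sign and has size at least $a_n/2$. Also $\tilde a/a$ is close to $1+\sqrt2$ at each heater. All hypotheses of Lemmas 4 and 5 hold.

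### D.3 Growth of the Clock

An active heater in epoch $n$ has delay between $2M_n$ and $4M_n$. Every other delay is $O(n^2)$.

By (3), the gaps form $L-1$ chains. Along a chain the index advances by $L-1$ at each step, so the site moves back by one. Any $L$ consecutive steps therefore meet a heater.

Epoch $n$ contains $R_n$ runs of $M_n$ consecutive HEAT periods. So each chain gains between $cH_n$ and $CH_n$ from heaters during the epoch. The other delays contribute $O(n^2K_n)=o(H_n)$. The sequence $H_n$ grows geometrically with bounded ratios, and the initial gaps have order $H_{n_0}$. Hence

$$\text{all gaps in epoch $n$ are}\ \asymp H_n\asymp\lambda_nW_n.\tag{9}$$

The data are $O(W_n)$, so the hypothesis of Lemma 3 holds for large $n_0$. This closes the induction: on $\mathcal G$ the program runs forever.

### D.4 From the Clock to Regret

By (9), epoch $n$ lasts $O(K_nH_n)=e^{O(n)}$ rounds. Let $\eta=\min(\eta_1,\eta_2)$. In each of these rounds, truncation changes the law of play by $O(e^{-\eta n^2})$ in total variation. Couple the truncated process with Stochastic MWU until a requirement fails. They separate with probability at most $\sum_{n\ge n_0}e^{Cn-\eta n^2}$. So, for large $n_0$, Stochastic MWU satisfies (9) forever with probability at least $1-\delta/2$.

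Suppose that it does, and let $T$ lie in epoch $n>n_0$. Each agent has a strategy whose value is the sum of $|w_s|$ over her sites. At all times some clock register has size $\asymp H_n$. By (1), $\mathrm{Reg}(T)\ge cH_n-O(1)$, where the last term depends on $Y^0$.

On the other hand,
$$T\le CK_nH_n\le C\lambda_n^{12}M_n^3 .$$
Also $T\ge cM_n$, so $n\le C\log T$. Therefore

$$H_n\ge\frac{c\,T^{2/3}}{\lambda_n^2}\ge\frac{c\,T^{2/3}}{(\log T)^{5.2}}.$$

This gives the required inequality for all $T$ beyond a nonrandom $T_0$.

### D.5 The Uniform Start

Give each agent extra *setup* strategies, with forms $0$ and $\pm x$ for each register $x$ that she owns. Whenever she plays one, she also pays her opponent an integer fee $\Gamma$. Choose $\Gamma$ so large that each setup strategy earns at least 1 less than each original strategy against every opposing strategy. Fees received shift all of an agent's payoffs equally. This is the game of Theorem 1.

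Start from $Y^0=0$, with all registers zero. Setup strategies can produce any integer data. They can also produce $w_1=\dots=w_L=-2H$. For this, play $w_s$ with net multiplicity $\gamma_s$, where

$$\gamma_0=\gamma_1=-LH/2,\qquad\gamma_{s+1}=\gamma_{s-1}+2H\quad(1\le s\le L).$$

These numbers are integers, and they satisfy $\gamma_L=-\gamma_0$ and $\gamma_{L+1}=-\gamma_1$ as required.

Pad this sequence of plays with the form $0$. Then, for any large $t_*$, the initial state of Section D.1 is reached at time $t_*$ with positive probability. At time $t$, every setup strategy trails the original strategies by at least $t$. So one of them is used after time $t_*$ with probability at most $C\sum_{t\ge t_*}e^{-\eta t}$, which is below $\delta/2$ for large $t_*$. Until that happens, the process can be coupled with the one analyzed above.

Taking $Y^0$ to be the payoff vector reached at time $t_*$ proves part 1. Taking $\delta=1/2$ proves the first claim of part 2. The bound in expectation follows because $\mathrm{Reg}(T)\ge0$. ∎

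## E Proof of Theorem 7

Let $z^t$ record how often each agent has played each strategy before round $t$. For every integer vector $z$, put $Y_i(z)=Y_i^0+\sum_{j\ne i}A^{(ij)}z_j$, and let $x_i(z)$ be the corresponding MWU strategy. Let $\mathbf 1_s$ be the count vector of the profile $s$. Then $z^t$ is a Markov chain with

$$P(z,z+\mathbf 1_s)=\prod_ix_{is_i}(z).$$

Define the *defect* $d(z)=1-\sum_{z'}P(z',z)$.

Fix an agent $i$ and two of her strategies $k,k'$. Put $\omega(z)=x_{ik}(z)x_{ik'}(z)$. The *slope* of strategy $l$ of an agent $j\ne i$ is $A^{(ij)}_{kl}-A^{(ij)}_{k'l}$.

### E.1 Column Sums

**Lemma 9.** *We have $d\ge0$. If $l,l'$ are strategies of $j$ with different slopes, then $d\ge c\,\omega\,x_{jl}x_{jl'}$.*

**Proof.** Fix $z$. For each agent $j$ and strategy $l$, take independent variables $v_{jl}$ with
$$\Pr[v_{jl}\le t]=\exp(-x_{jl}(z)e^{-\eta_jt}).$$
Consider the auxiliary game in which agent $j$ receives $v_{js_j}-\sum_{j'\ne j}A^{(jj')}_{s_js_{j'}}$. By the standard Gumbel representation of exponential weights, $s_j$ is her strict best reply at $s$ with probability $x_{js_j}(z-\mathbf 1_s)$. These events are independent across agents. So $1-d(z)$ is the expected number of strict pure equilibria of the auxiliary game.

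There is at most one such equilibrium. Suppose that $s\ne s'$ were two. Add, over all agents $j$, the loss from deviating to $s'_j$ at $s$ and the loss from deviating to $s_j$ at $s'$. The sum is positive. But the $v$ terms cancel, and the remaining terms cancel because $A^{(j'j)}=-(A^{(jj')})^{\mathsf T}$. Thus $d(z)$ is the probability that there is no strict pure equilibrium.

For a fixed bounded interval $I$ of positive length, each $v_{jl}$ lies in $I$ with probability at least $c\,x_{jl}(z)$. It lies below any fixed level with probability at least $c$.

For each agent other than $i,j$, put the variable of her most likely strategy in $[0,1]$. Put her other variables so low that this strategy is strictly dominant. Let $\gamma\ne0$ be the slope of $l$ minus the slope of $l'$. Put $v_{ik},v_{ik'},v_{jl},v_{jl'}$ in fixed small intervals such that, to within $|\gamma|/4$:

- agent $i$'s advantage of $k$ over $k'$ is $-\gamma/2$ against $l$ and $\gamma/2$ against $l'$;
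- agent $j$'s advantage of $l$ over $l'$ is $\gamma/2$ against $k$ and $-\gamma/2$ against $k'$.

Put the remaining variables of $i$ and $j$ so low that their strategies are strictly dominated. Best replies now cycle, so there is no pure equilibrium. This event has probability at least $c\,\omega\,x_{jl}x_{jl'}$. ∎

### E.2 Entropy

For $\ell\ge1$, call $z$ *$\ell$-close* if some agent $j\ne i$ has two strategies with different slopes whose entries in $Y_j(z)$ are both within $\ell$ of the largest entry.

**Lemma 10.** $\displaystyle\sum_{t=1}^T\mathbb E\big[\omega(z^t)\,\mathbf 1\{z^t\text{ is }\ell\text{-close}\}\big]\le C\ell^2\log(T+1)$.

**Proof.** Let $f_t(z)^2=\Pr[z^t=z]$ with $f_t\ge0$, and let $\mathcal H_t$ be the entropy of $z^t$. Then $\mathcal H_0=0$ and $\mathcal H_T\le(\sum_jS_j)\log(T+1)$. Write $f=f_{t+1}$. The inequality $u\log(u/v)\ge(\sqrt u-\sqrt v)^2+u-v$ gives

$$\begin{aligned}\mathcal H_{t+1}-\mathcal H_t&=\sum_{z',z}P(z',z)f_t(z')^2\log\frac{f_t(z')^2}{f(z)^2}\\&\ge\sum_{z',z}P(z',z)\big(f_t(z')-f(z)\big)^2+\sum_zd(z)f(z)^2 .\end{aligned}$$

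Let $e$ be the vector that replaces one play of $k$ by one play of $k'$. Given $z$, let $s$ be the profile in which $i$ plays $k$ and every other agent plays her most likely strategy at $z$. One step changes probabilities by a bounded factor. So from $z-\mathbf 1_s$ the chain moves to each of $z$ and $z+e$ with probability at least $c\,\omega(z)$. Each transition is used in this way at most twice. Therefore

$$\sum_z\omega(z)\big(f(z)-f(z+e)\big)^2+\sum_zd(z)f(z)^2\le C(\mathcal H_{t+1}-\mathcal H_t).\tag{10}$$

Moving by $e$ leaves $\omega$ unchanged and adds to each $Y_{jl}$ its slope. Let $z$ be $\ell$-close because of agent $j$, and let $l$ be a leading strategy of $j$. Some strategy with a different slope is within $\ell$ of $l$. Move along $\pm e$ in the direction in which it gains on $l$.

After at most $C\ell$ steps we reach a first point $z^\circ$ at which a strategy with a slope different from that of $l$ is leading. There $l$ is still within $O(1)$ of the lead. So Lemma 9 gives $d(z^\circ)\ge c\,\omega(z)$. By the Cauchy–Schwarz inequality,

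$$\omega(z)f(z)^2\le C\,d(z^\circ)f(z^\circ)^2+C\ell\sum\omega(z')\big(f(z')-f(z'+e)\big)^2,$$

where the sum runs over the edges of the segment from $z$ to $z^\circ$. Each point lies on $O(\ell)$ such segments. Sum over the $\ell$-close points $z$, apply (10), and sum over $t$. ∎

### E.3 Regret

In one round, $\eta_i^{-1}\log\sum_k\exp(\eta_iY^t_{ik})$ increases by at most $\langle X_i^t,u_i^t\rangle+C\operatorname{Var}_{X_i^t}(u_i^t)$, because payoffs are bounded. Hence

$$\mathbb E\,\mathrm{Reg}_i(T)\le C+C\sum_{k<k'}\mathbb E\sum_{t<T}X^t_{ik}X^t_{ik'}(u^t_{ik}-u^t_{ik'})^2.\tag{11}$$

Fix $k,k'$ and a large $\ell$. Except with probability $CTe^{-c\ell}$, every strategy played before time $T$ is within $\ell/2$ of the lead when it is played. Assume this. Divide time into $O(1+T/\ell)$ intervals, within each of which every difference $Y_{jl}-Y_{jl'}$ changes by at most $\ell/2$.

Suppose that an interval contains a state that is not $\ell$-close. All strategies played in the interval are within $\ell$ of the lead at that state. So each opponent uses only one slope, and $u^t_{ik}-u^t_{ik'}$ equals a constant $\Delta$ on the interval.

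If $\Delta=0$, the interval contributes nothing to (11). Otherwise $Y^t_{ik}-Y^t_{ik'}$ moves at the constant speed $\Delta$, which takes one of finitely many values. Since $X^t_{ik}X^t_{ik'}\le\exp(-\eta_i|Y^t_{ik}-Y^t_{ik'}|)$, the contribution is $O(1)$.

In the remaining intervals every state is $\ell$-close, and Lemma 10 applies. Altogether,

$$\mathbb E\,\mathrm{Reg}_i(T)\le C\left(1+\frac T\ell+\ell^2\log(T+1)+T^2e^{-c\ell}\right).$$

Taking $\ell=(T/\log T)^{1/3}$ completes the proof. ∎
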